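# On the Sharp Rate of One-Step Wasserstein-guided Generative Models with a Fixed ReLU Architecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Wang, Xin and Zhang proved that, in dimension $d>4$, DeepParticle with a fixed ReLU architecture has excess risk $O(N^{-1/d})$, apart from approximation and optimization errors. We determine how far this rate can be improved. For the uniform invariant measure of an incompressible flow and every fixed, bounded-weight ReLU architecture of width at least $d+1$, every empirical minimizer has risk $N^{-3/(2d)}$ up to logarithmic factors, with high probability. The same holds for every Fokker–Planck target on the torus when the network is composed with the exact transport map. The exponent comes from a boundary layer of the optimal matching, which a single neuron can exploit. Both bounds rest on a new stability inequality for the expected two-sample matching cost. We also show by example that a Lipschitz bound on the hypothesis class alone allows no improvement of $N^{-1/d}$.

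## 1. Introduction

One-step generative models represent a distribution as the image of a reference measure under a neural network. DeepParticle [2] trains the network by minimizing the Wasserstein-2 distance between $N$ generated points and $N$ data points. Lin, Wang, Xin and Zhang [1] analyzed this method for PDE-induced targets. For a fixed architecture and $d>4$, their excess-risk bound has statistical term $N^{-1/d}$, and they list a sharper dependence on the dimension as future work.

Two guesses are natural. A fixed architecture has finitely many parameters, which suggests $N^{-1/2}$. The training loss has the size of the interparticle distance, which suggests $N^{-1/d}$.

Earlier work does not settle the question. Parametric rates for minimum Wasserstein estimators were obtained in dimension one in [3]. For linear generators and Gaussian data, the empirical $W_2$ loss is known to require exponentially many samples in the dimension [4, 5]. The expected sample loss can have the wrong minimizer [6, 7], and the error of expected batch *plans* is studied in [8, 9]. The empirical squared distance has error $O(N^{-2/d})$ [10], but this again yields only $N^{-1/d}$ for the learned law. We know of no result that identifies the exponent for a ReLU generator.

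This paper shows that the exponent is $3/(2d)$. Put $h=N^{-1/d}$. Points near a face of the domain tend to be matched inwards. A neuron that pushes a slab of width $h$ inwards lowers the squared loss by about $h^3$ and creates a Wasserstein error of about $h^{3/2}$.

The difficulty is to prove that no network gains as much with a smaller error, and that none can afford a larger one. This requires comparing matching costs of size $h^2$ to accuracy $h^3$, for generated laws that may be singular. We do so by multiplying the usual error $N^{-2/d}$ by the total variation distance to the target.

Several ingredients have precedents. Displacement bounds for measures close to Lebesgue measure come from large-scale regularity theory [11, 12], and Lemma 4.1 is a variant for a variable density. Testing marginal constraints to bound an averaged potential, as in Lemma 4.3, is used for semidiscrete batches in [9] and for quadratically regularized transport in [13], where a boundary layer also appears. The potential in Lemma 4.4 is a version of the marginal-value prices of [14]. Lemma 4.5 uses the Dacorogna–Moser flow [15], which was applied to random matching in [16]. Lemma 4.6 is related to the distance-to-hyperplane bounds of [17].

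Section 2 fixes the setting and Section 3 states the results, which are proved in Section 4. Section 5 gives two examples, and Section 6 lists what remains open.

## 2. Preliminaries

### 2.1 Transport-learning formulation

Let $d\ge3$, let $D=[0,1]^d$, and let $\mu$ be the uniform probability measure on $D$. For a target $\nu$, let $\hat\mu_N,\hat\nu_N$ be the empirical measures of independent $N$-samples from $\mu$ and $\nu$. The population and empirical risks of a map $S$ are
$$R(S)=W_2(S_\#\mu,\nu),\qquad \hat R(S)=W_2(S_\#\hat\mu_N,\hat\nu_N).$$
The optimal map $\mathcal T$ has $R(\mathcal T)=0$, so $R(S)$ is also the excess risk. The optimization error in a class $\mathcal H$ is $\varepsilon(S)=\hat R(S)-\min_{\mathcal H}\hat R$.

For $\rho\in\mathcal P_2(\mathbb R^d)$, define the expected two-sample cost
$$G(\rho)=\mathbb E\,W_2^2(\hat\rho_N,\hat\nu_N),$$
where the samples are independent. We write $\mathrm{TV}(\rho,\nu)=\sup_A|\rho(A)-\nu(A)|$.

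### 2.2 Fokker–Planck targets and the hypothesis class

**Assumption 2.1.** The target is $\nu=m\,dx$, with $m\in C^2(D)$ and $m>0$ on $D$.

This covers all torus targets of [1], with the period normalized to one. These are the positive-time solutions and the invariant densities of $\partial_tu=\Delta(\kappa u)-\nabla\cdot(\mathbf bu)$. As in [1], transport costs on the cell $D$ are Euclidean.

Let $\Gamma$ be the group generated by reflections in the faces of $D$. Then
$$|x-\gamma y|\ge|x-y|\qquad(x,y\in D,\ \gamma\in\Gamma).\tag{1}$$
We extend functions on $D$ evenly, that is, $\Gamma$-invariantly. The extension of $m$ is Lipschitz and $2\mathbb Z^d$-periodic.

For positive periodic Hölder densities of equal mean, there is a unique gradient of a convex function that transports one to the other and differs from the identity by a periodic map. It is a bi-Lipschitz $C^{1,\beta}$ diffeomorphism of $\mathbb R^d$ for some $\beta>0$ [18]. Let $\mathcal T$ be this map for the densities $1$ and $m$. By uniqueness it commutes with $\Gamma$. It therefore preserves $D$ and restricts to the optimal map from $\mu$ to $\nu$; compare [19].

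Write $x^{(1)}$ for the first coordinate. The reflection symmetry and the symmetry of the matrix $D\mathcal T$ give
$$D\mathcal T(p)e_1=D\mathcal T(p)^{\mathsf T}e_1=k(p)e_1\quad\text{when }p^{(1)}=0,\qquad\inf k>0.\tag{2}$$

Let $\mathcal N$ be the class of ReLU networks $D\to\mathbb R^d$ with a fixed architecture and all weights and biases in $[-K_0,K_0]$, where $K_0\ge1$. We assume that there is at least one hidden layer and that each has width at least $d+1$. The architectures of [1] qualify. Our hypothesis class is
$$\mathcal H=\{\mathcal T\circ S:\ S\in\mathcal N\}.$$
Since $\mathcal N$ contains the identity of $D$, the approximation error is zero. **If $\nu=\mu$, then $\mathcal T=\mathrm{id}$ and $\mathcal H=\mathcal N$.**

For other targets, some modification of $\mathcal N$ is needed for a rate in $N$ to make sense. The class $\mathcal N$ is compact, and any density it generates is piecewise constant. Hence $\inf_{\mathcal N}R>0$ unless $m\equiv1$.

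Throughout,
$$h=N^{-1/d},\qquad\Lambda=\log N,\qquad\ell=h\Lambda^2.$$
Constants $c,C>0$ depend only on $d$, $m$ and $\mathcal N$, and may change from line to line. All statements involving $N$ are for $N\ge C$.

### 2.3 A Neumann problem

**Lemma 2.2.** Let $x_0\in D$ and $0<r\le1$. Let $f$ be Lipschitz on $D$, vanish outside $B(x_0,r)$, and satisfy $|f|+r|\nabla f|\le r^{-d}$. Let $w$ solve
$$-\nabla\cdot(m\nabla w)=f-m\textstyle\int_Df,\qquad\partial_nw=0\text{ on }\partial D,\qquad\int w\,d\nu=0.$$
Then $w\in C^2(D)$, and for $j=0,1,2$,
$$|D^jw(x)|\le C(r+|x-x_0|)^{2-d-j}.$$
If $\int_Df=0$, the bound improves to $Cr(r+|x-x_0|)^{1-d-j}$.

*Proof.* After reflection, the operator is uniformly elliptic on a torus and has a Lipschitz coefficient. Its Green function and the gradient of that function obey the standard bounds $C|x-y|^{2-d}$ and $C|x-y|^{1-d}$ (see [20]). Summing over reflections and using (1) gives both claims for $j=0$.

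For $j=1$, apply the interior $C^{1,1/2}$ estimate to the extended solution on the ball of radius $(r+|x-x_0|)/4$ about $x$. For $j=2$, apply the Schauder estimate on a smaller ball to
$$-m\Delta w=f-m\textstyle\int_Df+\nabla m\cdot\nabla w.$$
The last term is the even extension of a $C^{1/2}(D)$ function, so it is Hölder continuous across the faces. ∎

## 3. Main Results

We first state an inequality valid for arbitrary laws, and then its consequence for networks.

### 3.1 Stability of the two-sample cost

**Theorem 3.1 (Stability).** Let $d\ge3$ and let Assumption 2.1 hold. For every $\rho\in\mathcal P_2(\mathbb R^d)$,
$$G(\rho)-G(\nu)\ \ge\ \Lambda^{-C}\,W_2^2(\rho,\nu)-\Lambda^{C}N^{-2/d}\Big(\mathrm{TV}(\rho,\nu)+\frac1N\Big).$$

No density, smoothness or support condition is imposed on $\rho$.

### 3.2 Excess risk upper and lower bounds

**Theorem 3.2 (Sharp excess-risk exponent).** Let $d\ge5$ and let Assumption 2.1 hold. With probability at least $1-N^{-10}$, the following statements hold for all $S\in\mathcal H$.

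(a) The risk satisfies
$$R(S)\le\Lambda^C\Big(N^{-3/(2d)}+\sqrt{N^{-1/d}\,\varepsilon(S)}+\varepsilon(S)\Big).$$

(b) If $\varepsilon(S)\le N^{-2/d}\Lambda^{-9d}$, then
$$\Lambda^{-C}N^{-3/(2d)}\le R(S)\le\Lambda^{C}N^{-3/(2d)}$$
and
$$\Lambda^{-C}N^{-1/d}\le\mathrm{TV}(S_\#\mu,\nu)\le\Lambda^{C}N^{-1/d}.$$

The lower bound holds at each fixed target and for every near-minimizer. It describes a bias of the loss, which also affects minibatch training with unlimited fresh data.

**Corollary 3.3 (Fixed architecture and convergence in $N$).** For $d\ge5$, every measurable minimizer $\hat S_N$ of $\hat R$ over $\mathcal H$ satisfies
$$\mathbb E\,R(\hat S_N)=N^{-3/(2d)+o(1)}.$$
For $d\ge3$, every minimizer over $\mathcal H$ of the expected batch loss $S\mapsto G(S_\#\mu)$ satisfies the bounds of Theorem 3.2(b), with $N$ the batch size.

## 4. Proof of Main Results

### 4.1 Matching two samples of the target

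We show that all edges of an optimal matching have length at most $\ell$, and that a suitable averaged potential has oscillation about $\ell^2$.

**Lemma 4.1 (Displacement bound).** Let $0<\delta\le1/2$, and let $\lambda_1,\lambda_2\in\mathcal P(D)$ satisfy $W_\infty(\lambda_i,\nu)\le\delta$. If $\pi$ is an optimal quadratic plan between them, then $|x-y|\le C\delta\log(1/\delta)$ on $\operatorname{spt}\pi$.

*Proof.* Take a continuous Kantorovich potential $\psi$ on the second marginal's copy of $D$, and set
$$v(x)=\max_{y\in D,\,\gamma\in\Gamma}\big\{\psi(y)-\tfrac12|x-\gamma y|^2\big\},\qquad u(x)=\tfrac12|x|^2+v(x).$$
Then $v$ is $\Gamma$-invariant and $u$ is convex on $\mathbb R^d$. By (1), $\pi$ and all its reflections are supported in the graph of $\partial u$, and $M:=\operatorname{Lip}v\le\sqrt d$. It suffices to bound $M$, and we may assume $M\ge\delta$.

*Step 1: averaged gradients.* Let $\eta$ be a smooth probability density supported in the unit ball, and let $\eta_r$ be its rescaling. We claim that
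$$\|\eta_r*\nabla v\|_\infty\le C\delta\log(2/r)+CM^2/r\qquad(M\le r\le1).\tag{3}$$

Fix $x_0\in D$ and a coordinate $i$. The function $f(x)=\sum_\gamma(\partial_i\eta_r)(x_0-\gamma x)$ has integral zero on $D$. Lemma 2.2 gives $w$ with
$$\int\nabla w\cdot\nabla v\,d\nu=(\eta_r*\partial_iv)(x_0),\qquad|D^jw(x)|\le C(r+|x-x_0|)^{1-d-j}.$$
These majorants vary by a bounded factor on balls of radius $3r$. Their integrals over $D$ are $O(\log(2/r))$ for $j=1$ and $O(1/r)$ for $j=2$.

Take $(X,Y)\sim\pi$ and $X',Y'\sim\nu$ with $|X-X'|,|Y-Y'|\le\delta$. Since $|Y'-X'|\le3M$,
$$0=\mathbb E[w(Y')-w(X')]=\mathbb E[\nabla w(X')\cdot(Y'-X')]+O(M^2/r).$$
Put $\omega(x)=\operatorname{diam}\partial u(\bar B(x,\delta))$. Then
$$|Y'-X'-\nabla v(X')|=|Y'-\nabla u(X')|\le\delta+\omega(X').$$

The interior gradient bound for convex functions and the Poincaré inequality give $\omega(x)\le C\delta^{1-d}\Delta u(B(x,4\delta))$; compare [21]. For a cube $Q$ of side $r$, Fubini's theorem yields
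$$\int_Q\omega\le C\delta\,\Delta u(9Q)\le C\delta(r^d+Mr^{d-1})\le C\delta r^d.$$
Summing over such cubes gives $\int|\nabla w|(\delta+\omega)\,d\nu\le C\delta\log(2/r)$. This proves (3).

*Step 2: blow-up.* Suppose that $M_n/(\delta_n\log(1/\delta_n))\to\infty$ along a sequence of examples. Then $\delta_n\to0$ and $\delta_n/M_n\to0$. We pass to subsequences freely.

The functions $v_n-v_n(0)$ converge uniformly, and $\pi_n$ converges to an optimal plan from $\nu$ to itself. That plan is diagonal, so the limiting function is constant. Convexity of $u_n$ gives $M_n^2\le2\operatorname{osc}v_n$. Hence $M_n\to0$.

Choose $x_n\in D$ with $|\nabla v_n(x_n)|\ge M_n/2$ and $x_n\to x_\infty$. The 1-Lipschitz functions
$$\tilde v_n(x)=M_n^{-2}\big(v_n(x_n+M_nx)-v_n(x_n)\big)$$
converge locally uniformly to some $v_\infty$, and $u_\infty=\frac12|x|^2+v_\infty$ is convex.

Rescale the reflected plans in the same way, multiplying their mass by $M_n^{-d}$. They have displacement at most one. They converge vaguely to a measure on the graph of $\partial u_\infty$ whose marginals both equal $m(x_\infty)\,dx$. Almost every $y$ belongs to $\partial u_\infty(x)$ for at most one $x$. Therefore $|\partial u_\infty(E)|=|E|$ for all Borel sets $E$.

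By the Jörgens–Calabi–Pogorelov theorem, an entire convex Alexandrov solution of $\det D^2u=1$ is a quadratic polynomial [22]. Since $v_\infty$ is Lipschitz, it is affine. Its slope $p=\lim\nabla\tilde v_n(0)$ satisfies $|p|\ge1/2$. However, (3) with $r=AM_n$ gives $|p|\le C/A$ for every $A\ge1$, a contradiction. ∎

Let $X_1,\dots,X_N,Y_1,\dots,Y_N$ be independent with law $\nu$, and put
$$\mathcal C(z_1,\dots,z_N)=\min_\sigma\sum_i|z_i-Y_{\sigma(i)}|^2.$$

**Lemma 4.2 (Short edges).** There is an event $\mathcal G$, determined by $X_3,\dots,X_N$ and the $Y_j$, with $\mathbb P(\mathcal G^c)\le N^{-10}$ and the following property. On $\mathcal G$, for all $x,x'\in D$, every optimal matching of $(x,x',X_3,\dots,X_N)$ to the $Y_j$ has all edges of length at most $\ell$.

*Proof.* For $d\ge3$ and a density bounded above and below on $D$, the empirical measure of $n$ points is within $C_a(\log n/n)^{1/d}$ of its law in $W_\infty$, outside an event of probability $O(n^{-a})$. Here $a$ is arbitrary [23, Theorem 1.1]. Apply this to $X_3,\dots,X_N$ and to the $Y_j$ to define $\mathcal G$.

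To account for the two free points, we use
$$W_\infty\big((1-\epsilon)\nu+\epsilon\delta_x,\nu\big)\le C\epsilon^{1/d}.$$
To see this, consider a ray from $x$ with direction $e$, mass function $F(s)=\int_0^sm(x+te)t^{d-1}dt$, and total mass $F_*$ in $D$. Send $s$ to the $s'$ defined by $(1-\epsilon)F(s')=(F(s)-\epsilon F_*)_+$. Then $s'\le s$ and $c(s-s')^d\le F(s)-F(s')\le\epsilon F_*$.

Take $\epsilon=2/N$ and average the couplings for $x$ and $x'$. Lemma 4.1 now applies with $\delta=Ch\Lambda^{1/d}$. ∎

In particular, $G(\nu)\le2\ell^2$. Define the averaged potential
$$\Phi(x,x')=\mathbb E\,\mathcal C(x,x',X_3,\dots,X_N).$$

**Lemma 4.3 (Flatness of the averaged potential).** For every $x'\in D$, we have $\operatorname{osc}_D\Phi(\cdot,x')\le C\ell^2\Lambda$.

*Proof.* Put $a=\Phi(\cdot,x')$, and let $\sigma$ be the optimal permutation for $(X_1,x',X_3,\dots,X_N)$. It is almost surely unique, because the costs of two permutations differ by a nonzero linear form in the $Y_j$. Differentiating under the expectation gives
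$$\nabla a(x)=2\,\mathbb E[x-Y_{\sigma(1)}\mid X_1=x]\quad\text{for a.e. }x.$$
Thus $\operatorname{Lip}a\le4\ell$ by Lemma 4.2.

Fix $x_0\in D$. Choose a probability density $f$ on $D\cap B(x_0,\ell)$ with $|f|+\ell|\nabla f|\le C\ell^{-d}$, and take $w$ from Lemma 2.2. The sum $\sum_iw(Y_{\sigma(i)})=\sum_jw(Y_j)$ has mean zero, as does $w(X_1)$. The indices $i\ne2$ are exchangeable, so
$$\big|\mathbb E[w(Y_{\sigma(1)})-w(X_1)]\big|=\frac{|\mathbb E\,w(Y_{\sigma(2)})|}{N-1}\le\frac{C\ell^{2-d}}{N}\le C\ell^2.$$

Expand the left side about $X_1$. The linear term has mean
$$-\tfrac12\int\nabla w\cdot\nabla a\,d\nu=-\tfrac12\Big(\int fa\,dx-\int a\,d\nu\Big).$$
The remainder is at most $C\ell^2(\ell+|X_1-x_0|)^{-d}$ on $\mathcal G$ and at most $C\ell^{-d}$ on $\mathcal G^c$. Its mean is therefore $O(\ell^2\Lambda)$. Finally, $|\int fa-a(x_0)|\le4\ell^2$. Hence $|a(x_0)-\int a\,d\nu|\le C\ell^2\Lambda$. ∎

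### 4.2 Proof of Theorem 3.1

First let $\rho\in\mathcal P(D)$, and put $\tau=\mathrm{TV}(\rho,\nu)$. Let $Z_1,\dots,Z_N$ be a sample from $\rho$, independent of the $Y_j$. Let $(Z,Y)$ be a uniformly chosen pair of an optimal matching between these samples. Then $Z\sim\rho$, $Y\sim\nu$ and $G(\rho)=\mathbb E|Z-Y|^2$. The cost of the long edges is
$$\mathcal E=\mathbb E\big[|Z-Y|^2\,\mathbf 1_{\{|Z-Y|>6\ell\}}\big].$$
We control $\mathcal E$ by duality, and then control $W_2(\rho,\nu)$ by constructing a competing matching.

**Lemma 4.4 (Long edges).** We have $G(\rho)-G(\nu)\ge\frac12\mathcal E-C\ell^2\Lambda\tau-CN^{-10}$.

*Proof.* Let $c_j$ be the least cost of matching $X_2,\dots,X_N$ to the targets other than $Y_j$. Set
$$\phi(x)=\mathcal C(x,X_2,\dots,X_N)=\min_j\big(|x-Y_j|^2+c_j\big).$$
If $\sigma$ is optimal for $(X_1,\dots,X_N)$, we claim that
$$\phi(X_i)=|X_i-Y_{\sigma(i)}|^2+c_{\sigma(i)}\quad\text{for all }i.\tag{4}$$

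To prove this, relabel so that $\sigma$ is the identity. The case $i=1$ is clear. For $i\ne1$, let $\pi$ be optimal after $X_1$ is replaced by a second copy of $X_i$. Then $\pi\circ(1\,i)$ is also optimal, and in one of these two permutations the indices $1$ and $i$ lie in different cycles. Replacing the cycle through $i$ by the identity does not increase the cost, because $\sigma$ is optimal. So some optimal permutation fixes $i$. Composing it with $(1\,i)$ gives an optimal permutation sending $1$ to $i$, which proves (4).

Define the slack $s(z,j)=|z-Y_j|^2+c_j-\phi(z)\ge0$. On $\mathcal G$, every index $j$ attaining $\phi(x)$ satisfies $|x-Y_j|\le\ell$, so $\phi$ is $2\ell$-Lipschitz on $D$. With $t=|z-Y_j|$ and $j=\sigma(i)$, identity (4) gives, on $\mathcal G$,
$$s(z,j)=t^2-|X_i-Y_j|^2+\phi(X_i)-\phi(z)\ge t^2-\ell^2-2\ell(t+\ell).$$
This is at least $t^2/2$ when $t>6\ell$.

Take the pairs $(X_i,Z_i)$ to be independent maximal couplings, so that $\mathbb P(X_i\ne Z_i)=\tau$. If $\sigma'$ is the optimal matching chosen for the $Z_i$, then (4) gives
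$$\mathcal C(Z_1,\dots,Z_N)-\mathcal C(X_1,\dots,X_N)=\sum_i\big(\phi(Z_i)-\phi(X_i)\big)+\sum_is(Z_i,\sigma'(i)).$$
The last sum has mean at least $N(\mathcal E/2-CN^{-10})$. For $i\ge2$, conditioning on $(X_i,Z_i)$ and applying Lemma 4.3 gives
$$\mathbb E[\phi(Z_i)-\phi(X_i)]=\mathbb E[\Phi(Z_i,X_i)-\Phi(X_i,X_i)]\ge-C\ell^2\Lambda\tau.$$
For $i=1$, the same holds with $X_2$ as the second argument of $\Phi$. Dividing by $N$ completes the proof. ∎

**Lemma 4.5 (Comparison matching).** We have $G(\rho)-G(\nu)\ge W_2^2(\rho,\nu)-\Lambda^C(\ell^2\tau+\mathcal E)$.

*Proof.* Put $\theta=\tau+\mathcal E/\ell^2$. We construct a Markov chain $Z\to Z'\to Z''\to X$ with $X\sim\nu$, conditionally independent of $Y$ given $Z$.

*Step 1: removing long edges.* Let $Z^\flat=Y$ if $|Z-Y|>6\ell$, and let $Z^\flat=Z$ otherwise. Draw $Z'$ from the conditional law of $Z^\flat$ given $Z$, and call its law $\rho'$. Then
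$$\mathbb E|Z-Z'|^2=\mathcal E,\qquad\mathbb P(Z'\ne Z)\le\theta,\qquad\mathrm{TV}(\rho',\nu)\le\theta.$$

*Step 2: smoothing.* Partition $D$ into equal cubes $Q$ with centers $x_Q$ and side $r\in[A\ell,2A\ell]$, where $A$ is a large constant. Let $\chi_Q$ be a rescaled copy of a fixed smooth probability density, supported inside $Q$. Set
$$t_Q=\rho'(Q)-\nu(Q),\qquad f=\sum_Qt_Q\chi_Q.$$
Then $\sum t_Q=0$ and $\|f\|_{L^1}=\sum|t_Q|\le2\theta$. Since $|Z^\flat-Y|\le6\ell$, we also have $|t_Q|\le C\ell r^{d-1}$. Fix $A$ so large that $|f|\le m/2$.

The measure $\rho''=(m+f)\,dx$ gives every cube the same mass as $\rho'$, and $\mathrm{TV}(\rho',\rho'')\le2\theta$. A maximal coupling within each cube gives $Z''\sim\rho''$ with
$$|Z''-Z'|\le C\ell,\qquad\mathbb P(Z''\ne Z')\le2\theta.$$

*Step 3: flowing to $\nu$.* Solve $-\nabla\cdot(m\nabla\zeta)=f$ with Neumann conditions. If $Q(z)$ is the cube containing $z$, then $f=\mathbb E[\chi_{Q(Z^\flat)}-\chi_{Q(Y)}]$. The function inside this expectation has integral zero and is supported in $B(Y,C\ell)$. Lemma 2.2 gives
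$$|\nabla\zeta(x)|\le C\ell\,\mathbb E(\ell+|x-Y|)^{-d}\le C\ell\Lambda.\tag{5}$$

Let $H(x)$ be the supremum of $|D^2\zeta|$ on $D\cap B(x,\ell\Lambda^2)$. Applying Lemma 2.2 to each $\chi_Q$ gives
$$H(x)\le C\Lambda^{2d}\sum_Q|t_Q|(\ell+|x-x_Q|)^{-d},\qquad\text{hence}\quad\int H\,d\nu\le\Lambda^C\theta.\tag{6}$$

The field $m\nabla\zeta/(m+sf)$, for $0\le s\le1$, is $C^1$ on $D$ and tangent to its faces. By the continuity equation, its flow $\Psi_s$ carries $\nu$ to $(m+sf)\,dx$. Put $X=\Psi_1^{-1}(Z'')$. Then $X\sim\nu$, and $|\Psi_sX-X|\le C\ell\Lambda$ by (5). The error $\xi=Z''-X-\nabla\zeta(X)$ equals
$$\int_0^1\Big[\nabla\zeta(\Psi_sX)-\nabla\zeta(X)-\Big(\frac{sf\,\nabla\zeta}{m+sf}\Big)(\Psi_sX)\Big]ds.$$
Consequently,
$$\mathbb E|\xi|\le C\ell\Lambda\Big(\int H\,d\nu+\|f\|_{L^1}\Big)\le\Lambda^C\ell\theta.\tag{7}$$

*Step 4: comparing costs.* Run the chain independently from each $Z_i$. This produces a sample from $\nu$ that is independent of the $Y_j$. Keeping the old matching shows that $G(\nu)\le\mathbb E|X-Y|^2$. Since $\mathbb E\zeta(X)=\mathbb E\zeta(Y)$, it follows that
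$$G(\rho)-G(\nu)\ge\mathbb E|Z-X|^2+2\,\mathbb E\,\Xi,$$
where
$$\Xi=(Z-X)\cdot(X-Y)+\zeta(Y)-\zeta(X).$$
The first term is at least $W_2^2(\rho,\nu)$. It remains to prove $\mathbb E|\Xi|\le\Lambda^C\ell^2\theta$.

The event $\mathcal B=\{Z''\ne Z\}\cup\{|Z-Y|>6\ell\}$ has probability at most $4\theta$. We have $|\Xi|\le(|Z-X|+\|\nabla\zeta\|_\infty)|X-Y|$ and $|Z-X|\le|Z-Z'|+C\ell\Lambda$. Therefore
$$\mathbb E[|\Xi|\mathbf 1_{\mathcal B}]\le C\big(\mathcal E+\ell^2\Lambda^2\,\mathbb P(\mathcal B)\big)\le\Lambda^C\ell^2\theta.$$
Off $\mathcal B$, we have $|X-Y|\le C\ell\Lambda$ and
$$\Xi=\xi\cdot(X-Y)+\big[\zeta(Y)-\zeta(X)-\nabla\zeta(X)\cdot(Y-X)\big].$$
There $|\Xi|\le C\ell\Lambda|\xi|+C\ell^2\Lambda^2H(X)$, and (6) and (7) finish the proof. ∎

*Proof of Theorem 3.1.* Suppose that $\rho\in\mathcal P(D)$, and let $K=\Lambda^C$ be the factor in Lemma 4.5. Adding $2K$ times Lemma 4.4 eliminates $\mathcal E$ and gives
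$$(1+2K)\big(G(\rho)-G(\nu)\big)\ge W_2^2(\rho,\nu)-\Lambda^Ch^2(\tau+1/N).$$
This is the claim for measures on $D$.

For general $\rho$, let $P$ be the projection onto $D$ and put $J=\int|z-Pz|^2d\rho$. Since $|z-y|^2\ge|z-Pz|^2+|Pz-y|^2$ for $y\in D$, we have $G(\rho)\ge J+G(P_\#\rho)$. Moreover,
$$W_2^2(\rho,\nu)\le2J+2W_2^2(P_\#\rho,\nu),\qquad\mathrm{TV}(P_\#\rho,\nu)\le\mathrm{TV}(\rho,\nu).$$
The claim for $P_\#\rho$ therefore implies the claim for $\rho$. ∎

### 4.3 Proof of Theorem 3.2

Three facts about the architecture remain to be proved. The first bounds the total variation term in Theorem 3.1.

**Lemma 4.6 (Inverse inequality).** For every $S\in\mathcal H$, we have $\mathrm{TV}(S_\#\mu,\nu)\le C\,R(S)^{2/3}$.

*Proof.* Since $\mathcal T$ is bi-Lipschitz on $\mathbb R^d$, it suffices to treat $\nu=\mu$ and $S\in\mathcal N$. Put $\rho=S_\#\mu$ and $\tau=\mathrm{TV}(\rho,\mu)$, and assume $\tau>0$.

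A network with $n$ neurons divides $D$ into at most $2^n$ polytopes on which it is affine, each with at most $n+2d$ facets. A nonsingular piece generates a constant density on a polytope. A singular piece generates a measure carried by a hyperplane. Hence a bounded number of hyperplanes cut $D$ into open convex cells $U$ on which $\rho$ has constant density $\rho_U$.

Since $\mu$ does not charge hyperplanes, $\tau=\sum_U(1-\rho_U)_+|U|$. Some cell therefore has $a:=1-\rho_U\in(0,1]$ and $a|U|\ge c\tau$.

Let $w=\operatorname{dist}(\cdot,U^c)$. A convex subset of $D$ has perimeter at most $2d$, so $|\{w>t\}|\ge|U|-2dt$ and $\int w\ge|U|^2/(4d)$. For an optimal coupling $(X,Z)$ of $\mu$ and $\rho$,
$$\frac{a|U|^2}{4d}\le\mathbb E[w(X)-w(Z)]\le\mathbb E\big[|X-Z|\mathbf 1_U(X)\big]\le R(S)\,|U|^{1/2}.$$
Thus $4d\,R(S)\ge a|U|^{3/2}\ge(a|U|)^{3/2}\ge(c\tau)^{3/2}$. ∎

Next we show that one neuron does better than the exact map.

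**Lemma 4.7 (Boundary gain).** There is $S\in\mathcal H$ with $G(S_\#\mu)\le G(\nu)-h^3\Lambda^{-8d}$.

*Proof.* For $0\le t\le1$, set
$$q(x)=(h-x^{(1)})_+,\qquad S_t(x)=x+tq(x)e_1.$$
Then $S_t\in\mathcal N$: the first hidden layer computes $x$ and $q(x)$, and later hidden layers copy them.

Let $(X,Y)$ be a uniformly chosen pair of the optimal matching between two independent $N$-samples from $\nu$. Its law is symmetric. Put $U=\mathcal T^{-1}X$ and $V=\mathcal T^{-1}Y$, which are both uniform. Keeping this matching, and using $\mathbb Eq(U)^2=h^3/3$, gives
$$G((\mathcal T\circ S_t)_\#\mu)-G(\nu)\le2\,\mathbb E\big[(\mathcal T(S_tU)-X)\cdot(X-Y)\big]+Ct^2h^3.$$

Let $p$ be the projection of $(U+V)/2$ onto $\{x^{(1)}=0\}$. If $|X-Y|\le\ell$ and $q(U)>0$, then $U$, $V$ and $S_tU$ lie within $C\ell$ of $p$. By (2), whenever $|X-Y|\le\ell$,
$$(\mathcal T(S_tU)-X)\cdot(X-Y)=t\,k(p)^2q(U)\big(U^{(1)}-V^{(1)}\big)+O\big(q(U)\ell^{1+\beta}\big).$$
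The exceptional event has probability at most $N^{-10}$.

The point $p$ is symmetric in $U$ and $V$, and $q$ is a nonincreasing 1-Lipschitz function of the first coordinate. Therefore
$$2\,\mathbb E\big[k(p)^2q(U)(U^{(1)}-V^{(1)})\big]=\mathbb E\big[k(p)^2(q(U)-q(V))(U^{(1)}-V^{(1)})\big]\le-cI,$$
where $I=\mathbb E(q(U)-q(V))^2$. Since $\mathbb Eq(U)=h^2/2$, we obtain
$$G((\mathcal T\circ S_t)_\#\mu)-G(\nu)\le-ctI+Ct^2h^3+Ch^2\ell^{1+\beta}.\tag{8}$$

To bound $I$ below, let $\epsilon=c_0h\Lambda^{-2(d-1)}$. The point $U$ is independent of the target sample. Given $U$, the probability that some $\mathcal T^{-1}Y_j$ lies in
$$\{v:\ |v-U|\le C\ell,\ |v^{(1)}-U^{(1)}|\le\epsilon\}$$
is at most $CN\epsilon\ell^{d-1}$, which is at most $1/4$ for small $c_0$.

So with probability at least $3h/8-N^{-10}\ge h/4$, we have both $U^{(1)}\le h/2$ and $|U^{(1)}-V^{(1)}|>\epsilon$. On this event $|q(U)-q(V)|\ge\epsilon$. Hence $I\ge\epsilon^2h/4$.

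Take $t=c_1\epsilon^2/h^2$ with $c_1$ small. The right side of (8) is then at most $-ch^3\Lambda^{-8(d-1)}+Ch^2\ell^{1+\beta}$, which is below $-h^3\Lambda^{-8d}$ for large $N$. ∎

Finally, we compare the empirical loss with its expectation.

**Lemma 4.8 (Concentration).** With probability at least $1-N^{-10}$,
$$\sup_{S\in\mathcal H}\Big|\hat R(S)-\sqrt{G(S_\#\mu)}\Big|\le\delta_N:=C\sqrt{\Lambda/N}.$$

*Proof.* Write the target points as images under $\mathcal T$ of uniform points. Write each uniform coordinate as the normal distribution function applied to a standard Gaussian variable. The maps in $\mathcal H$ are uniformly Lipschitz. By the triangle inequality for $W_2$, $\hat R(S)$ is therefore a $CN^{-1/2}$-Lipschitz function of $2Nd$ independent Gaussians.

Gaussian concentration gives $\mathbb P(|\hat R(S)-\mathbb E\hat R(S)|>t)\le2e^{-cNt^2}$. In particular, $0\le\sqrt{G(S_\#\mu)}-\mathbb E\hat R(S)\le CN^{-1/2}$.

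Networks depend on their bounded parameters in a Lipschitz way, so $\mathcal H$ has a $1/N$-net of size $N^C$ in the supremum norm. Both $\hat R(S)$ and $\sqrt{G(S_\#\mu)}$ are 1-Lipschitz in this norm. A union bound concludes the proof. ∎

*Proof of Theorem 3.2.* Work on the event of Lemma 4.8. Since $d\ge5$, we have $\delta_N\le h^2\Lambda^{-9d}$. Let $G_*=\min_{S\in\mathcal H}G(S_\#\mu)$, so that $G_*\le G(\nu)\le2\ell^2$.

Fix $S\in\mathcal H$, and write $\rho=S_\#\mu$ and $\varepsilon=\varepsilon(S)$. Then $\sqrt{G(\rho)}\le\sqrt{G_*}+2\delta_N+\varepsilon$, and hence
$$G(\rho)\le G_*+C\ell(\delta_N+\varepsilon)+C(\delta_N+\varepsilon)^2.\tag{9}$$
Combining (9) with Theorem 3.1 and Lemma 4.6 gives
$$R(S)^2\le\Lambda^C\big(h^2R(S)^{2/3}+h^3+h\varepsilon+\varepsilon^2\big).$$
By Young's inequality, the first term on the right is at most $\frac12R(S)^2+\Lambda^{C}h^3$, after increasing $C$. This proves (a). Together with Lemma 4.6, it also proves both upper bounds in (b).

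Now assume $\varepsilon\le h^2\Lambda^{-9d}$. By (9) and Lemma 4.7,
$$G(\rho)-G(\nu)\le-\tfrac12h^3\Lambda^{-8d}.$$
Theorem 3.1 forces $\mathrm{TV}(\rho,\nu)+1/N\ge\Lambda^{-C}h$, and the term $1/N=h^d$ is negligible. Lemma 4.6 then gives $R(S)\ge\Lambda^{-C}h^{3/2}$. ∎

*Proof of Corollary 3.3.* The risk is bounded on $\mathcal H$, so the first statement follows from Theorem 3.2(b). For the second, repeat the preceding proof with $G(\rho)=G_*$ in place of (9). The condition $d\ge5$ was used only to control the errors in (9). ∎

## 5. Examples

We give two examples with the same source and target, in dimension $d\ge5$.

**Example 5.1 (Incompressible flow).** Let $\kappa$ be constant and $\nabla\cdot\mathbf b=0$. The invariant density is $m\equiv1$, the optimal map is the identity, and $\mathcal H$ is the plain ReLU class $\mathcal N$. The analysis of [1] gives risk $O(N^{-1/d})$, while Corollary 3.3 gives $N^{-3/(2d)+o(1)}$. Thus the curse of dimensionality persists when a network with $d+1$ hidden neurons learns the identity.

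The bound in [1] is stated for any uniformly Lipschitz class containing the ReLU architecture. In that generality its exponent is optimal.

**Example 5.2 (A Lipschitz class with rate $N^{-1/d}$).** Let $\nu=\mu$. There is a compact, uniformly Lipschitz class $\mathcal H'\supset\mathcal N$, independent of $N$, over which every empirical minimizer satisfies $\mathbb E\,R(\hat S_N)\ge cN^{-1/d}$.

*Proof.* Fix a smooth function $0\le\chi\le1$ supported in $(0,1)^d$ and equal to one on $[\frac14,\frac34]^d$. Fix a small $a>0$ with $a\operatorname{Lip}\chi<1$. For dyadic $r\le1$, let $\mathcal H_r$ consist of the maps given on each dyadic cube $Q=z_Q+rD$ by
$$S(x)=x+ar\,\chi\big((x-z_Q)/r\big)s_Q,\qquad s_Q\in\{\pm e_1,\dots,\pm e_d\}.$$
These maps are 2-Lipschitz and preserve each open cube. The class $\mathcal H'=\mathcal N\cup\bigcup_r\mathcal H_r$ is compact, because the finite sets $\mathcal H_r$ converge to the identity.

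Each map in $\mathcal H_1$ changes the mean of $\mu$. So its image measure is distinguished from $\mu$ by a 1-Lipschitz function compactly supported in $(0,1)^d$. Rescaling these test functions and adding them over the cubes gives $R(S)\ge cr$ on $\mathcal H_r$.

Choose $r\in(h/2,h]$, and fix an optimal matching for the identity. With probability at least $c_0>0$, a given source point lies in the central half of its cube and that cube contains no other point of either sample. Its partner then differs from it by at least $r/4$ in some coordinate. A suitable $s_Q$ makes the linear change of its squared cost at most $-ar^2/2$. In all other cubes, choose the sign of $s_Q$ so that the total linear change is nonpositive. For $a\le c_0/4$, this gives
$$\mathbb E\big[\hat R(\mathrm{id})^2-\hat R(\hat S_N)^2\big]\ge\tfrac12c_0ar^2-a^2r^2\ge ch^2.\tag{10}$$

On the event of Lemma 4.8, every $S\in\mathcal H'$ satisfies
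$$\hat R(\mathrm{id})-\hat R(S)\le CR(S)+2\delta_N.$$
For $S$ in any $\mathcal H_r$, this follows from $\|S-\mathrm{id}\|_\infty\le ar\le CR(S)$. For $S\in\mathcal N$, it follows from $\sqrt{G(\nu)}\le\sqrt{G(S_\#\mu)}+R(S)$, which is obtained by coupling the samples pointwise.

On the same event $\hat R(\mathrm{id})\le Ch$, because $G(\nu)\le Ch^2$ for $d\ge5$ [24]. Thus (10) implies
$$ch^2\le Ch\big(\mathbb E\,R(\hat S_N)+\delta_N\big)+CN^{-10},$$
which proves the claim. ∎

## 6. Conclusion

For $d\ge5$, the exponent $1/d$ of [1] cannot be improved under a Lipschitz hypothesis alone. For a fixed ReLU architecture and a torus target, with the approximation error removed as in Section 2.2, it improves to exactly $3/(2d)$. The exponent results from balancing the term $N^{-2/d}\,\mathrm{TV}$ in Theorem 3.1 against the inequality $\mathrm{TV}\le CW_2^{2/3}$ for piecewise affine generators.

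We have not determined the logarithmic factors or the rate of the empirical minimizer for $d\le4$. The elliptic and parabolic targets of [1] also remain open, since their domains are curved and their densities may vanish at the boundary.
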